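# How much memory does whitening need? Stability thresholds for Centered Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Centered Adam divides the momentum by a running standard deviation of the gradients, and has been proposed as a simpler stand-in for Adam. Unlike Adam, it has no built-in bound on its steps. We determine when it is nevertheless stable in high dimension, and find that the answer does not involve the learning rate. On quadratics with condition number $\kappa$ after diagonal rescaling, the critical discount is exactly Polyak's momentum parameter, $\beta=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$. Smooth strongly convex losses require about twice as much memory: the critical value of $1/(1-\sqrt\beta)$ is $\sqrt\kappa$, up to half a step. Above these thresholds we prove a dimension-free convergence rate under Gaussian noise, with fixed $\beta$, no stabilizer and no boundedness assumption. Below them the loss can grow exponentially at every learning rate, on problems where Adam is stable. The full-covariance method also fails below Polyak's parameter. Our examples are worst cases, and we report no experiments.

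## 1 Introduction

Let $\ell$ be a loss on $\mathbb R^d$ and $g_t$ a gradient estimate at the iterate $w_t$. Parshakova, Gower and Orenstein (2026) fit a Gaussian to the gradients online and step along its whitened mean. With a diagonal covariance, their estimates are

$$m_t=\beta m_{t-1}+(1-\beta)g_t,\qquad \sigma_t=\beta\sigma_{t-1}+\beta(1-\beta)(g_t-m_{t-1})^2,\tag{1}$$

and the resulting *Centered Adam* method is

$$w_{t+1}=w_t-\eta u_t,\qquad u_t=m_t/S_t,\qquad S_t=\sqrt{\sigma_t}+\varepsilon .\tag{2}$$

Operations are entrywise, $0<\beta<1$ and $\varepsilon\ge0$. We take $m_0=\sigma_0=0$ and $0/0=0$. Adam with equal discounts is the same method with $\sigma_t+m_t^2$ under the square root (Orvieto and Gower, 2025). Parshakova et al. find that the two methods train language models equally well, and suggest that understanding Centered Adam may be enough.

To see what the missing $m_t^2$ does, suppose that $\varepsilon=0$ and that one coordinate of the gradient keeps the same nonzero value for the first $t$ steps. In that coordinate Adam has $|u_t|\le1$, whereas Centered Adam has

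$$u_t=\operatorname{sign}(g_1)\sqrt{\beta^{-t}-1}.\tag{3}$$

On a strongly convex loss there is a corrective feedback. A long step changes the gradient, which raises the variance and shortens the next step. However, the gradient may change in only a few coordinates while the others keep accelerating. *When is this feedback fast enough?*

We answer in terms of the *memory*

$$\tau=\frac1{1-\gamma},\qquad \gamma=\sqrt\beta,$$

which is the time scale on which $\sqrt{\sigma_t}$ forgets. In Section 2 we define stability by a bound that Adam satisfies for every $\beta$. In Sections 3 and 4 we prove the following for Centered Adam.

| Losses | Stable if | Loss can grow exponentially if |
|---|---|---|
| Quadratic | $\kappa<(2\tau-1)^2$ | $\kappa>(2\tau-1)^2$ |
| Smooth, strongly convex | $\kappa<\tau^2$ | $\kappa>\tau^2+\tau-1$ |

At the value $\beta=0.95$ used by Parshakova et al., the first threshold is about $6082$ and the second lies between $1559$ and $1599$. In Section 5 we show that using the full covariance does not remove the instability.

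**Background.** Centered Adam is AdaBelief (Zhuang et al., 2020) with equal discounts and a rescaled learning rate. The convergence results for AdaBelief that we know of keep the denominator away from zero. They also assume bounded gradients or iterates, or tie the learning rate to the stabilizer (Zhuang et al., 2020; Xia and Massei, 2023; Ibragimov and Jentzen, 2026). These assumptions exclude the growth in (3). We remove them and identify the condition that takes their place. Appendix A discusses other related work and the origins of our tools.

## 2 Stability of whitened steps

Since (2) acts coordinatewise, we measure conditioning after a diagonal rescaling. For $\kappa>1$, let $\mathcal F_\kappa$ consist of the differentiable losses, in any dimension, equipped with a diagonal matrix $\Lambda\succ0$ such that

$$\tfrac1{2\kappa}\|w'-w\|_\Lambda^2\le \ell(w')-\ell(w)-\langle\nabla\ell(w),w'-w\rangle\le\tfrac12\|w'-w\|_\Lambda^2\quad\text{for all }w,w'.\tag{4}$$

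Here $\|v\|_\Lambda^2=v^\top\Lambda v$. Let $\mathcal Q_\kappa\subset\mathcal F_\kappa$ be the quadratics. We write

$$L=\operatorname{tr}\Lambda,\qquad \ell^\star=\min\ell,\qquad \Delta=\ell(w_1)-\ell^\star,$$

and $v(i)$ for the $i$-th coordinate of a vector $v$.

**Definition 2.1 (Stability).** A method is *stable* on a class of losses if there is a constant $C$ such that, with exact gradients,

$$\ell(w_{T+1})-\ell^\star\le C\,(\Delta+T\eta^2L)\tag{5}$$

for every loss in the class and all $w_1$, $\eta>0$ and $T\ge1$. In particular, $C$ may not depend on the dimension.

**Proposition 2.2 (Adam is always stable).** Adam with equal discounts is stable on $\mathcal F_\kappa$ for every $\beta$ and $\kappa$.

Centered Adam has two weaker properties in place of a bounded step. The entries of a long step can be amplified by at most $1/\gamma$ and cannot be reversed, up to a bounded error. In addition, the denominator records recent changes of the gradient.

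**Lemma 2.3 (Persistence and feedback).** For any gradient sequence, the following hold entrywise.

1. $\gamma u_t=\theta_tu_{t-1}+e_t$, with $0\le\theta_t\le1$, $|e_t|\le1$ and $u_0=0$.
2. $|g_{r+1}-g_r|\le C\gamma^{r-t}S_t$ for $1\le r<t$, where $C$ depends only on $\beta$.

The proofs are collected in the appendix.

## 3 Enough memory: stability under Gaussian gradients

We use the Gaussian model that motivates whitening:

$$g_t=h_t+\xi_t,\qquad h_t=\nabla\ell(w_t),\qquad \xi_t\overset{\text{iid}}\sim\mathcal N(0,\Sigma).$$

The covariance $\Sigma\succeq0$ may be non-diagonal, singular or zero. Put $\Gamma=\sum_i(\sqrt{\Sigma_{ii}}+\varepsilon)$.

**Proposition 3.1 (Stability and convergence).** Assume that either

- (i) $\ell\in\mathcal Q_\kappa$ and $\sqrt\kappa<2\tau-1$, or
- (ii) $\ell\in\mathcal F_\kappa$ and $\sqrt\kappa<\tau$.

There is a constant $C$, depending only on $\beta$ and $\kappa$, such that for all $\eta>0$, $\varepsilon\ge0$ and $T\ge1$, Centered Adam satisfies

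$$\mathbb E\,\ell(w_{T+1})-\ell^\star\le2\Delta+CT\eta^2L,\tag{6}$$

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\ell(w_t)\|_1\le C\big(\mathcal E+\sqrt{\mathcal E\,\Gamma}\big),\qquad \mathcal E=\frac{\Delta}{\eta T}+\eta L.\tag{7}$$

The thresholds enter through one deterministic inequality. Write $y_r=h_{r+1}-h_r$ and, for a window of length $N$,

$$\chi_t=\frac1\eta\sum_{t\le r<s\le t+N}|\langle y_r,u_s\rangle| .$$

On a quadratic, $\chi_t$ vanishes exactly when the steps in the window are conjugate with respect to the Hessian.

**Lemma 3.2 (Conjugate steps cannot stay long).** Under (i) or (ii) there is $K=K(\beta,\kappa)$ such that, for all $t,N\ge1$ and every realization of the noise,

$$\sum_{k=1}^N\|u_{t+k}\|_\Lambda^2\le K\|u_t\|_\Lambda^2+C_N(L+\chi_t),\tag{8}$$

where $C_N$ depends only on $\beta$, $\kappa$ and $N$.

The point is that $K$ does not depend on $N$. The proof of Proposition 3.1 then uses the feedback property to show that $\chi_t$ is paid for by the decrease of the loss.

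**Relation to Adam.** With $\eta=\sqrt{\Delta/(LT)}$, the right side of (7) has order $\sqrt{L\Delta/T}+\sqrt\Gamma\,(L\Delta/T)^{1/4}$. These terms also appear in the bound of Xie, Mohamadi and Li (2025) for Adam. Their result allows nonconvex losses and general noise, but uses no momentum and lets $\beta_2\to1$.

**Relation to accelerated methods.** Conditions (i) and (ii) read

$$\beta>\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2\qquad\text{and}\qquad\beta>\Big(1-\frac1{\sqrt\kappa}\Big)^2 .$$

The first number is the momentum parameter of Polyak (1964), and the optimal rate of first-order methods on quadratics. The second is the optimal rate on smooth strongly convex functions (Van Scoy et al., 2018; Drori and Taylor, 2022). In both classes, then, Centered Adam is stable if its variance estimate forgets more slowly than an optimal method converges.

## 4 Too little memory: exponential growth

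We now take exact gradients and $\varepsilon=0$. In both constructions the feedback reaches one new coordinate per iteration, and the coordinates it has not reached follow (3).

### 4.1 Quadratic losses

Let $\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ and consider the weighted chain

$$\ell(w)=\frac12\sum_{i=1}^d\rho^{2i}\big(w(i)-w(i-1)\big)^2,\qquad w(0):=0.\tag{9}$$

**Proposition 4.1 (The quadratic threshold is exact).** The loss (9) belongs to $\mathcal Q_\kappa$, with $L\le\sqrt\kappa$. If all entries of $\nabla\ell(w_1)$ are positive, then for every $\eta>0$ and $1\le t\le d$,

$$\ell(w_{t+1})-\ell^\star\ge\tfrac14(1-\rho)^2(1-\beta)\,\eta^2\,(\rho^2/\beta)^t-\Delta .$$

Hence Centered Adam is not stable on $\mathcal Q_\kappa$ if $\sqrt\kappa>2\tau-1$.

These starting points form an open cone, which contains points arbitrarily close to the minimizer. In high dimension, reducing $\eta$ delays the growth by only $O(\log(1/\eta))$ iterations.

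### 4.2 Smooth strongly convex losses

The factor of two between conditions (i) and (ii) is not an artifact of the proof.

**Proposition 4.2 (General losses need twice the memory).** Assume $\kappa>\tau^2+\tau-1$. There are constants $R>1$ and $c,C>0$, depending only on $\beta$ and $\kappa$, with the following property. For every $\eta>0$ and $T\ge1$ there are a loss in $\mathcal F_\kappa$, in dimension at most $CT$, and a starting point such that

$$L\le C,\qquad\Delta\le C\eta^2,\qquad \ell(w_t)-\ell^\star\ge\eta^2(cR^{2t}-C)\quad\text{for }1\le t\le T.$$

Since $\tau^2+\tau-1<(\tau+\frac12)^2$, memory above $\sqrt\kappa$ suffices on $\mathcal F_\kappa$, and memory at most $\sqrt\kappa-\frac12$ does not. Moreover, $(2\tau-1)^2-(\tau^2+\tau-1)=(3\tau-2)(\tau-1)>0$. For every $\beta$ there is therefore a range of $\kappa$ in which the method is stable on $\mathcal Q_\kappa$ but not on $\mathcal F_\kappa$.

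**The stabilizer.** A fixed $\varepsilon>0$ does not restore (5). Running the method on $A\ell$ with stabilizer $\varepsilon$ is the same as running it on $\ell$ with stabilizer $\varepsilon/A$, and both sides of (5) scale by $A$. In both examples every entry of $\sigma_t$ is positive for $t\ge1$. On any fixed horizon, the iterates thus converge to those with $\varepsilon=0$ as $A\to\infty$.

## 5 The full covariance

Parshakova et al. obtain (1) by projecting the full-covariance method

$$\hat\Sigma_t=\beta\hat\Sigma_{t-1}+\beta(1-\beta)(g_t-m_{t-1})(g_t-m_{t-1})^\top,\qquad u_t=\hat\Sigma_t^{-1/2}m_t.\tag{10}$$

For this method, the link with optimal convergence rates holds on every quadratic and from every starting point.

**Proposition 5.1 (Steps dominate Krylov residuals).** Run (10) with $m_0=0$, $\hat\Sigma_0=\lambda I\succ0$ and exact gradients on a quadratic with Hessian $H\succ0$. Let

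$$\varrho_t=\min\{\|q(H)g_1\|_2:\ q\text{ a polynomial},\ \deg q<t,\ q(0)=1\}.$$

Then, for every $\eta>0$ and $t\ge1$,

$$\|u_t\|_2^2\ge(1-\beta)^2\,\beta^{-t}\,\frac{\varrho_t^2}{\varrho_t^2+\lambda}.$$

In particular, (10) is not stable on $\mathcal Q_\kappa$ if $\sqrt\kappa>2\tau-1$.

The number $\varrho_t$ is the residual norm of MINRES (Paige and Saunders, 1975) after $t-1$ iterations. Wherever MINRES converges at a linear rate slower than $\sqrt\beta$, the steps of (10) must grow exponentially.

## 6 Conclusions, limitations and future work

Centered Adam inherits Adam's stability when its memory exceeds $\sqrt\kappa$, or $(\sqrt\kappa+1)/2$ on quadratics, and these requirements are essentially necessary. The term $m_t^2$ in Adam's denominator is what frees Adam from any such condition.

Our results have several limitations. We do not decide the case $\sqrt\kappa=2\tau-1$, or the interval $\tau^2\le\kappa\le\tau^2+\tau-1$. The constant in Proposition 3.1 is not optimized, and we do not model bias correction or warmup. The examples of Section 4 need coordinates whose gradients stay almost constant, so they make no prediction about noisy language model training.

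It remains open whether (10) is stable above Polyak's parameter, and what the thresholds are for the Kronecker-factored methods of Parshakova et al.

## A Extended background

**Centered normalizers.** Graves (2013) used a centered variance in RMSProp. Taking long steps where the gradient is nearly constant was a design goal of AdaBelief. AdaGrad-Diff (Bojović et al., 2026) normalizes by accumulated gradient differences. It never forgets, so its denominators cannot decay.

**Local stability.** Edge-of-stability analyses of Adam (Cohen et al., 2022; Tang et al., 2026) compare the preconditioned Hessian with $1/\eta$ to predict oscillations and spikes. Our question concerns global growth, and our thresholds are independent of $\eta$.

**Tools.** Diagonal smoothness follows Bernstein et al. (2018). That symmetric noise removes the bias of Adam at fixed discounts is the theme of Dereich et al. (2025), and we use symmetry for the same purpose. The loss (9) is a rescaled form of the tridiagonal chains used in oracle lower bounds (Nesterov, 2004). Proposition 4.2 uses the interpolation theorem of Taylor et al. (2017). Building a counterexample from the squared distance to a convex hull follows Goujaud et al. (2023), who separate quadratics from general losses for the heavy-ball method.

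## B Derivations and proofs of Section 2

From here on, $c$ and $C$ are positive constants that may change between lines. They depend only on $\beta$ and $\kappa$, unless a subscript indicates otherwise. We use the standard inequalities

$$\|\nabla\ell(w)-\nabla\ell(w')\|_{\Lambda^{-1}}\le\|w-w'\|_\Lambda,\qquad \|v\|_1\le\sqrt L\|v\|_{\Lambda^{-1}},\qquad\|v\|_\Lambda\le\sqrt L\|v\|_\infty,$$

together with $\|\nabla\ell(w_1)\|_1\le\sqrt{2L\Delta}$.

Put $x_t=g_t-m_{t-1}$. From (1),

$$g_t=m_t+\beta x_t,\qquad g_{t+1}-g_t=x_{t+1}-\beta x_t,\tag{11}$$

$$\sigma_t=\beta(1-\beta)\sum_{r=1}^t\beta^{t-r}x_r^2,\qquad m_t^2+\sigma_t=(1-\beta)\sum_{r=1}^t\beta^{t-r}g_r^2.\tag{12}$$

For a constant input $g$ we get $m_t=(1-\beta^t)g$ and $\sigma_t=\beta^t(1-\beta^t)g^2$, which gives (3). If $S_t=0$ in some coordinate, then $g_1,\dots,g_t$ vanish there, and every quotient by $S_t$ below is $0/0=0$.

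**Proof of Proposition 2.2.** For Adam, $|u_t|\le1$ and $m_tu_t\ge0$ entrywise. By (11), $-\langle g_t,u_t\rangle\le\|x_t\|_1$ and $\|x_{t+1}\|_1\le\beta\|x_t\|_1+\eta L$. Summing the upper bound in (4) gives

$$\ell(w_{T+1})-\ell^\star\le\Delta+\frac{\eta(\sqrt{2L\Delta}+T\eta L)}{1-\beta}+\frac{T\eta^2L}2,$$

which implies (5). ∎

**Proof of Lemma 2.3.** By (12), $|x_r|\le\gamma^{r-t}S_t/\sqrt{\beta(1-\beta)}$ for $r\le t$. With (11), this proves the second claim. For the first, take $\theta_t=\gamma S_{t-1}/S_t$ and $e_t=\gamma(1-\beta)x_t/S_t$. ∎

In particular, $\|u_t\|_\infty\le C_t$ for every gradient sequence.

## C Derivations and proofs of Section 3

### C.1 Proof of Lemma 3.2

*Step 1: Removing the bounded errors.* Define

$$v_0=u_t,\qquad v_k=\gamma^{-1}\theta_{t+k}v_{k-1}\ \ (1\le k\le N),\qquad v_{N+1}=0,$$

and $\delta_k=v_k-\gamma v_{k+1}$ for $0\le k\le N$. By Lemma 2.3,

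$$\|u_{t+k}-v_k\|_\Lambda\le C_N\sqrt L\qquad(0\le k\le N).\tag{13}$$

We have $\delta_k=(1-\theta_{t+k+1})v_k$ for $k<N$, and $\delta_N=v_N$. Thus, in each coordinate, all the $v_k$ and $\delta_k$ are nonnegative multiples of $v_0$. Set

$$V=\sum_{k=1}^Nv_k,\qquad p=\sum_{k=0}^N\delta_k=v_0+(1-\gamma)V.$$

*Step 2: Quadratic losses.* Let $H$ be the Hessian, and put

$$q=\sum_{k=0}^N(-1)^k\delta_k=v_0+(1+\gamma)\sum_{k=1}^N(-1)^kv_k.$$

The common signs give $|q|\le|p|$ entrywise. Since $\Lambda$ is diagonal,

$$\|q\|_H\le\|q\|_\Lambda\le\|p\|_\Lambda\le\sqrt\kappa\,\|p\|_H.\tag{14}$$

Let $A^2=\sum_{k=1}^N\|u_{t+k}\|_H^2$. Because $y_r=-\eta Hu_r$, the squared $H$-norm of $\sum_{k=1}^N\pm u_{t+k}$ differs from $A^2$ by at most $2\chi_t$, for any choice of signs. By (13),

$$\Big|\,\big\|\textstyle\sum_{k=1}^N\pm v_k\big\|_H-A\,\Big|\le E:=\sqrt{2\chi_t}+C_N\sqrt L .$$

Substituting in (14) gives

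$$(1+\gamma)(A-E)-\|u_t\|_H\le\sqrt\kappa\,\big(\|u_t\|_H+(1-\gamma)(A+E)\big).$$

Under (i), $1+\gamma-\sqrt\kappa(1-\gamma)=(2\tau-1-\sqrt\kappa)/\tau$ is positive. Hence $A\le C(\|u_t\|_H+E)$ with $C$ independent of $N$, and (8) follows.

*Step 3: General losses.* For any vector $a$, convexity gives $\ell(w_{s+1})\le\ell(w_{s+1}+\eta a)-\eta\langle h_{s+1},a\rangle$. Bounding the first term by smoothness at $w_s$, we obtain

$$\ell(w_{s+1})-\ell(w_s)\le-\eta\langle h_s,u_s\rangle-\eta\langle y_s,a\rangle+\tfrac{\eta^2}2\|u_s-a\|_\Lambda^2.$$

Apply this with $a_s=\gamma u_{s+1}$ for $t\le s<t+N$, and with $a_{t+N}=0$. Sum over $s$, and compare with the lower bound in (4) for $w=w_t$ and $w'=w_{t+N+1}$. Since $h_s-h_t=\sum_{t\le r<s}y_r$, the result is

$$\frac1\kappa\Big\|\sum_{s=t}^{t+N}u_s\Big\|_\Lambda^2\le\sum_{s=t}^{t+N}\|u_s-a_s\|_\Lambda^2+4\chi_t .$$

Taking square roots and using (13),

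$$\kappa^{-1/2}\|v_0+V\|_\Lambda\le\Big(\sum_{k=0}^N\|\delta_k\|_\Lambda^2\Big)^{1/2}+2\sqrt{\chi_t}+C_N\sqrt L .$$

The common signs give $\|V\|_\Lambda\le\|v_0+V\|_\Lambda$ and $\sum_k\|\delta_k\|_\Lambda^2\le\|p\|_\Lambda^2$. Therefore

$$(\kappa^{-1/2}-\tau^{-1})\,\|V\|_\Lambda\le\|u_t\|_\Lambda+2\sqrt{\chi_t}+C_N\sqrt L .$$

Under (ii), the coefficient on the left is positive. The common signs also give $\sum_{k=1}^N\|v_k\|_\Lambda^2\le\|V\|_\Lambda^2$, so (13) yields (8). ∎

**Summed form.** From now on fix $N=\lceil2K\rceil$. Sum (8) over $1\le t\le T-N$. Each index in $(N,T-N]$ appears $N$ times on the left, so its term on the right can be absorbed. By Lemma 2.3, each of the first $N$ steps has squared norm at most $CL$. Each of the last $N$ has squared norm at most $C(\|u_{T-N}\|_\Lambda^2+L)$. We conclude that

$$\sum_{t=1}^T\|u_t\|_\Lambda^2\le CTL+\frac C\eta\sum_{t=1}^T\ \sum_{\max\{1,t-N\}\le r<t}|\langle y_r,u_t\rangle|.\tag{15}$$

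For $T\le2N$, this is immediate from Lemma 2.3.

### C.2 One noisy coordinate

Fix a coordinate $i$ and suppress it from the notation. Write $\varsigma=\sqrt{\Sigma_{ii}}$ and $|X|_p=(\mathbb E|X|^p)^{1/p}$. Set $y_0=h_1$ and

$$B_t=\sum_{r=0}^{t-1}\gamma^{t-r}|y_r|_2,\qquad P_t=\begin{cases}\mathbb E[h_t^2/S_t],&t\ge9,\\0,&t\le8.\end{cases}$$

**Lemma C.1.** For all $t\ge1$, $\omega>0$ and $\max\{1,t-N\}\le r<t$, the number $P_t$ is finite and

- (a) $\mathbb E[h_tu_t]\ge\frac12P_t-CB_t$,
- (b) $\mathbb E|y_ru_t|\le\omega P_t+C_\omega|y_r|_2$,
- (c) $\mathbb E|h_t|\le CB_t+\sqrt{P_t(B_t+\varsigma+\varepsilon)}$.

**Proof.** For $t\le8$ we have $|u_t|\le C$ and $|h_t|_2\le CB_t$, which give all three claims. Assume $t\ge9$. A bar will denote a quantity computed by (1)–(2) from the input $(h_r)$ alone, and a tilde one computed from $(\xi_r)$ alone. If $\varsigma=0$, then $\tilde u_t=0$ and the estimates on noise terms below are trivial.

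*Step 1: Small denominators are rare.* Given $\xi_1,\dots,\xi_{r-1}$, the residual $x_r$ is normal with variance $\varsigma^2$. Hence $(x_{t-8},\dots,x_t)/\varsigma$ has a density on $\mathbb R^9$ bounded by one. By (12), $S_t\ge c\|(x_{t-8},\dots,x_t)\|_2$. Since $\|z\|_2^{-8}$ is locally integrable on $\mathbb R^9$, we get $|\varsigma/S_t|_8\le C$. In the same way, $|\varsigma/\tilde S_t|_8\le C$. Hölder's inequality gives

$$|\xi_r/S_t|_4\le C\quad\text{for all }r,\qquad|\tilde u_t|_4\le C.\tag{16}$$

By (11),

$$u_t=\frac{h_t}{S_t}+\zeta_t,\qquad\zeta_t=\frac{\xi_t-\beta x_t}{S_t},\qquad|\zeta_t|_4\le C.\tag{17}$$

For each $t$, both $u_t$ and $h_t$ are bounded random variables. Thus (17) shows that $P_t$ is finite.

*Step 2: Separating signal from noise.* By (12), $\sqrt{\sigma_t}$ is a seminorm of the input sequence. The sequence $(h_s)$ is the sum over $r\ge0$ of the sequences $(y_r\mathbf 1_{s>r})$. The triangle inequality and the formula for constant inputs give

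$$|S_t-\tilde S_t|\le\sqrt{\bar\sigma_t}\le\sum_{r=0}^{t-1}\gamma^{t-r}|y_r|,\qquad\text{so that}\quad|\sqrt{\bar\sigma_t}|_2\le B_t.\tag{18}$$

Put $\phi_t=\zeta_t-\tilde u_t$, so that $|\phi_t|_4\le C$. Since $x_t=\bar x_t+\tilde x_t$ and $\xi_t-\beta\tilde x_t=\tilde S_t\tilde u_t$,

$$S_t\phi_t=(\tilde S_t-S_t)\tilde u_t-\beta\bar x_t .$$

Thus $S_t|\phi_t|\le(C+|\tilde u_t|)\sqrt{\bar\sigma_t}$, and Hölder's inequality gives $\mathbb E[S_t\phi_t^2]\le CB_t$. By Young's inequality,

$$\mathbb E[h_tu_t]\ge\tfrac12P_t+\mathbb E[h_t\tilde u_t]-\tfrac12\mathbb E[S_t\phi_t^2]\ge\tfrac12P_t+\mathbb E[h_t\tilde u_t]-CB_t.\tag{19}$$

*Step 3: Symmetry.* Fix $0\le r<t$, and let primes denote the tilde quantities after negating $\xi_1,\dots,\xi_r$. The function $\tilde u_t$ is odd in its input. The variable $y_r$ depends only on the first $r$ noise vectors, and the later noise is symmetric and independent of them. Hence $\mathbb E[y_r\tilde u_t']=-\mathbb E[y_r\tilde u_t]$, that is,

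$$\mathbb E[y_r\tilde u_t]=\tfrac12\mathbb E[y_r(\tilde u_t-\tilde u_t')].$$

Apply the second identity in (12) to the difference of the two inputs. It shows that $|\tilde m_t-\tilde m_t'|$ and $|\tilde S_t-\tilde S_t'|$ are at most

$$D=2\Big((1-\beta)\sum_{j=1}^r\beta^{t-j}\xi_j^2\Big)^{1/2},\qquad |D|_8\le C\varsigma\gamma^{t-r}.$$

Therefore $|\tilde u_t-\tilde u'_t|\le(1+|\tilde u_t'|)D/\tilde S_t$. Since $\tilde u_t'$ has the law of $\tilde u_t$, Step 1 and Hölder's inequality give $|\tilde u_t-\tilde u_t'|_2\le C\gamma^{t-r}$. Summing over $r$ yields $|\mathbb E[h_t\tilde u_t]|\le CB_t$. With (19), this proves (a).

*Step 4: The remaining claims.* By (17) and Young's inequality,

$$|y_ru_t|\le\omega\frac{h_t^2}{S_t}+|y_r|\Big(\frac{|y_r|}{4\omega S_t}+|\zeta_t|\Big).$$

We have $|y_r|\le|g_{r+1}-g_r|+|\xi_{r+1}|+|\xi_r|$. For $r$ in the stated range, Lemma 2.3 and (16) therefore give $|y_r/S_t|_2\le C$. This proves (b).

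Finally, (12) and (18) give $\mathbb ES_t\le B_t+\varsigma+\varepsilon$. Claim (c) follows from the Cauchy–Schwarz inequality. ∎

### C.3 Proof of Proposition 3.1

Let $P$ and $B$ be the sums of $P_t$ and $B_t$ over all coordinates and all $t\le T$. Put

$$U=\sum_{t=1}^T\mathbb E\|u_t\|_\Lambda^2,\qquad Y=\sum_{r=1}^T\sum_i|y_r(i)|_2 .$$

Since $\|y_r\|_{\Lambda^{-1}}\le\eta\|u_r\|_\Lambda$, the Cauchy–Schwarz inequality gives

$$Y\le\eta\sqrt{TLU},\qquad B\le C\big(\sqrt{L\Delta}+Y\big).\tag{20}$$

Take expectations in (15) and apply Lemma C.1(b) with a sufficiently small constant $\omega$. This gives $\eta U\le C\eta TL+\frac18P+CY$. By (20) and Young's inequality,

$$\eta U\le\tfrac14P+C\eta TL.\tag{21}$$

Smoothness and Lemma C.1(a) give

$$\mathbb E\,\ell(w_{T+1})-\ell^\star\le\Delta-\tfrac12\eta P+C\eta B+\tfrac12\eta^2U.$$

By (20) and Young's inequality, the third term is at most $\Delta+\frac12\eta^2U+CT\eta^2L$. Using (21), we arrive at

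$$\mathbb E\,\ell(w_{T+1})-\ell^\star+\tfrac14\eta P\le2\Delta+CT\eta^2L .$$

This proves (6), and shows that $P\le CT\mathcal E$. Then (20) and (21) give $B\le CT\mathcal E$. Summing Lemma C.1(c) yields

$$\sum_{t=1}^T\mathbb E\|h_t\|_1\le CB+\sqrt{P(B+T\Gamma)},$$

which proves (7). ∎

## D Derivations and proofs of Section 4

### D.1 Proof of Proposition 4.1

Let $z(i)=\rho^iw(i)$, and let $J$ be the shift $(Jz)(i)=z(i-1)$, with $z(0)=0$. Then $\ell(w)=\frac12\|(I-\rho J)z\|_2^2$. The singular values of $I-\rho J$ lie in $[1-\rho,1+\rho]$. Thus (4) holds with $\Lambda=(1+\rho)^2\operatorname{diag}(\rho^{2i})$, and $L\le\frac{1+\rho}{1-\rho}=\sqrt\kappa$.

We claim that $g_t(i)=g_1(i)$ whenever $t\le i$. Suppose this holds up to time $t$. By (3), all coordinates $i\ge t$ then take the same step $-\eta\sqrt{\beta^{-t}-1}$. The differences $w(i)-w(i-1)$ with $i\ge t+1$ are unchanged, and so are the gradient entries with $i\ge t+1$. This proves the claim.

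Coordinate $t$ therefore moves in one direction during the first $t$ steps, by at least $\eta\sqrt{\beta^{-t}-1}$ in total. With $H$ the Hessian and $\ell^\star=0$,

$$4\ell(w_{t+1})+4\Delta\ge\|w_{t+1}-w_1\|_H^2\ge(1-\rho)^2\rho^{2t}\eta^2(\beta^{-t}-1).$$

The stated bound follows from $\beta^{-t}-1\ge(1-\beta)\beta^{-t}$. Finally, $\sqrt\kappa>2\tau-1$ is equivalent to $\rho^2>\beta$. Taking $t=d\to\infty$ with $\Delta\le\eta^2$ contradicts (5). ∎

### D.2 Proof of Proposition 4.2

We use the following theorem of Taylor, Hendrickx and Glineur (2017, Theorem 4). Let $0<\mu<M$. Finitely many triples $(z_t,G_t,f_t)$ are the points, gradients and values of a $\mu$-strongly convex, $M$-smooth function on Euclidean space if and only if, for all $s$ and $t$,

$$I_{ts}:=f_t-f_s-\langle G_s,z_t-z_s\rangle-\frac\mu2\|z_t-z_s\|^2-\frac{\|G_t-G_s-\mu(z_t-z_s)\|^2}{2(M-\mu)}\ge0.\tag{22}$$

With $\varepsilon=0$, the steps do not change when a coordinate's gradient sequence is multiplied by a positive constant. Replacing $\ell(w)$ by $\eta^2\ell(w/\eta)$ therefore reduces the claim to $\eta=1$.

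By hypothesis we can choose $\nu>0$ with

$$\tau^2+\tau-2<1/\nu<\kappa-1.$$

Since $(1+\nu)/\nu<\kappa$, we can then choose $\mu<\nu$ and $M>1+\nu$ with $M/\mu=\kappa$.

*Step 1: A travelling profile.* Let $a=\nu\gamma\tau$. For $k\in\mathbb Z$ define

$$(\zeta_k,\pi_k)=\begin{cases}(\gamma^{-k},\,-\nu\gamma^{-k}),&k<0,\\(1,\ a\gamma^k),&k\ge0,\end{cases}\qquad \psi_R(n)=\sum_{k\in\mathbb Z}R^{-2k}\pi_k(\zeta_{k+n}-\pi_{k+n}).$$

We claim that $\psi_R$ is maximized at $n=0$ for all $R>1$ close enough to $1$. Put $Q=\big(a^2+\nu(1+\nu)\gamma^2\big)/(1-\gamma^2)$. Summing geometric series gives $\psi_1(0)=a\tau-Q$ and, for $n\ge1$,

$$\psi_1(n)=\psi_1(0)+(1-\gamma^n)(Q-a)+\nu a\,n\gamma^n,\qquad \psi_1(-n)=\gamma^n\psi_1(0)+(1+\nu)a\,n\gamma^n.$$

Since $n\gamma^n\le\sum_{j=1}^n\gamma^j=\gamma\tau(1-\gamma^n)$, both formulas lead to

$$\psi_1(\pm n)\le\psi_1(0)-(1-\gamma^n)(a-a^2-Q).$$

Using $\gamma\tau=\tau-1$ and $\tau^2(1-\gamma^2)=2\tau-1$, we compute

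$$(1-\gamma^2)(a-a^2-Q)=\nu\gamma\big(1-\nu(\tau^2+\tau-2)\big)>0.$$

Thus $\sup_{n\ne0}\psi_1(n)<\psi_1(0)$. Moreover,

$$\sup_n|\psi_R(n)-\psi_1(n)|\le C\sum_k|R^{-2k}-1|\gamma^{|k|}\longrightarrow0\quad\text{as }R\to1.$$

This proves the claim. Fix such an $R$ with $b:=R\gamma<1$.

*Step 2: An ideal trajectory.* In the Hilbert space of square-summable sequences on $\mathbb Z$, define

$$z^\circ_t(i)=R^i\zeta_{t-1-i},\qquad p_t(i)=R^i\pi_{t-1-i}\qquad(t\in\mathbb Z).$$

Both have norm at most $CR^t$. Let $\mathcal C$ be the closed convex hull of the points $z_t^\circ-p_t$. We have

$$\langle p_s,z_t^\circ-p_t\rangle=R^{2(s-1)}\psi_R(t-s),$$

which is largest at $t=s$. Hence $z_s^\circ-p_s$ is the projection of $z_s^\circ$ onto $\mathcal C$.

The function $F(z)=\frac\nu2\|z\|^2+\frac12\operatorname{dist}(z,\mathcal C)^2$ is $\nu$-strongly convex and $(1+\nu)$-smooth. Its gradient at $z_t^\circ$ is $G_t^\circ=\nu z_t^\circ+p_t$, that is,

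$$G_t^\circ(i)=\begin{cases}0,&t\le i,\\R^i(\nu+a\gamma^{t-1-i}),&t>i.\end{cases}$$

Let $f_t=F(z_t^\circ)$, and let $I^\circ_{ts}$ be the expression (22) for the triples $(z_t^\circ,G_t^\circ,f_t)$. Write $W=G_t^\circ-G_s^\circ-\mu(z_t^\circ-z_s^\circ)$. Since $F-\frac\mu2\|\cdot\|^2$ is convex and $(1+\nu-\mu)$-smooth, the standard cocoercivity inequality gives

$$I_{ts}^\circ\ge\frac12\Big(\frac1{1+\nu-\mu}-\frac1{M-\mu}\Big)\|W\|^2.$$

Strong convexity gives $\|W\|\ge(\nu-\mu)\|z_t^\circ-z_s^\circ\|$. For $s\ne t$ and $n=\max\{s,t\}$, coordinate $n-1$ shows that $\|z_t^\circ-z_s^\circ\|\ge(1-\gamma)R^{n-1}$. Therefore

$$I^\circ_{ts}\ge cR^{2n}.\tag{23}$$

*Step 3: The method follows the ideal trajectory.* Let $d=jT$, where $j$ is a fixed positive integer with $b^j\le\gamma$. Use the variables $z(i)=b^iw(i)/\tau$ for $1\le i\le d$. For a parameter $\omega\in(0,\frac12]$ and $1\le t\le T$, prescribe the gradients with respect to $z$ to be

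$$G_t(i)=\begin{cases}-b^i,&t\le i,\\(1+(-1)^t\omega)\,G_t^\circ(i),&t>i.\end{cases}$$

Feed the corresponding gradients $g_t(i)=b^iG_t(i)/\tau$ to Centered Adam, starting from $w_1=0$. Let $z_t$ be the resulting iterates in the new variables.

For $t\le i$, (3) gives $|u_t(i)+\gamma^{-t}|\le1$.

For $t>i$, one of the last two increments of the sequence $G_1(i),\dots,G_t(i)$ has magnitude at least $\omega\nu R^i$. It is either the jump at time $i+1$, or a drop from an even time to an odd time. All terms of the sequence have magnitude at most $CR^i$. By Lemma 2.3, $|u_t(i)|\le C/\omega$.

Since $\sum_{s=1}^n\gamma^{-s}=\tau(\gamma^{-n}-1)$, these two bounds imply

$$|z_t(i)-z_t^\circ(i)|\le Cb^it/\omega\qquad(1\le i\le d).$$

Extend $z_t$ and $G_t$ by zero to all of $\mathbb Z$. The coordinates $i\le0$ of $z_t^\circ$ and $G_t^\circ$ have total norm at most $C$. On $i>d$, the vector $G_t^\circ$ vanishes and $z_t^\circ$ has norm at most $Cb^d\gamma^{-T}\le C$. Hence

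$$\|z_t-z_t^\circ\|+\|G_t-G_t^\circ\|\le CE_t,\qquad E_t=t/\omega+\omega R^t.$$

Apart from $f_t-f_s$, the expression (22) is a quadratic form in the points and gradients. By (23), the triples $(z_t,G_t,f_t)$ satisfy

$$I_{ts}\ge cR^{2n}-C(R^nE_n+E_n^2)\qquad(s\ne t).$$

Fix $\omega$ small and then $n_0$ large, both independently of $T$. We obtain $I_{ts}\ge0$ when $n>n_0$, and $I_{ts}\ge-C$ otherwise.

*Step 4: Repairing the first iterations.* Add one more coordinate $w'$, with rescaled variable $z'=\alpha w'$. Give it the values and gradients of the function $\frac{\mu+M}4(z')^2$ along its own Centered Adam trajectory. This trajectory does not depend on $\alpha>0$, and it adds

$$\tfrac18(M-\mu)\,\alpha^2(w_t'-w_s')^2\ge0$$

to $I_{ts}$.

The first $n_0$ steps are bounded by a constant. We can thus choose $w_1'$ so large that the first $n_0$ iterates are positive, and hence strictly decreasing. For a large enough constant $\alpha$, all the inequalities (22) then hold.

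*Step 5: Conclusion.* Let $f$ interpolate the enlarged triples, and put $\ell(w,w')=f(z,z')$. Then (4) holds with

$$\Lambda=M\operatorname{diag}(b^2/\tau^2,\dots,b^{2d}/\tau^2,\alpha^2),$$

so $L\le C$. The first gradient of $f$ has norm at most $C$, so strong convexity gives $\Delta\le C$. By induction on $t$, Centered Adam applied to $\ell$ sees exactly the prescribed gradients and produces the iterates above. Its loss at time $t$ is at least $F(z_t^\circ)\ge\frac\nu2\|z_t^\circ\|^2\ge cR^{2t}$. Finally, $\ell^\star$ is at most the initial loss, which is at most $C$. ∎

## E Derivations and proofs of Section 5

**Proof of Proposition 5.1.** Let $\mathcal K_t=\operatorname{span}\{g_1,Hg_1,\dots,H^{t-1}g_1\}$, with $\mathcal K_0=\{0\}$. We claim that $g_t\in g_1+H\mathcal K_{t-1}$ for all $t$.

Suppose this holds up to time $t$. Then $m_t$ and $x_1,\dots,x_t$ lie in $\mathcal K_t$. The matrix $\hat\Sigma_t$ equals $\beta^t\lambda I$ plus a symmetric matrix with range in $\mathcal K_t$, so $\hat\Sigma_t^{-1/2}$ preserves $\mathcal K_t$. Thus $u_t\in\mathcal K_t$, and $g_{t+1}=g_t-\eta Hu_t\in g_1+H\mathcal K_t$. This proves the claim.

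We may assume $\varrho_t>0$. Let $v$ be the unit vector along the shortest element of $g_1+H\mathcal K_{t-1}$. Then $\langle v,g_s\rangle=\varrho_t$ for all $s\le t$, so the gradient has been constant in the direction $v$. It follows that

$$\langle v,m_t\rangle=(1-\beta^t)\varrho_t,\qquad v^\top\hat\Sigma_tv=\beta^t\lambda+\beta^t(1-\beta^t)\varrho_t^2 .$$

The Cauchy–Schwarz inequality $\langle v,m_t\rangle^2\le(v^\top\hat\Sigma_tv)\,\|u_t\|_2^2$ gives the stated bound.

For the last assertion, take $\rho$ and $J$ as in Appendix D.1, and let

$$H=(I-\rho J)^\top(I-\rho J),\qquad\Lambda=(1+\rho)^2I,\qquad g_1(i)=\rho^i.$$

Then $\Delta\le C$ and $L\le4d$. The matrix $H$ is tridiagonal, and $Hg_1$ is supported on the first coordinate. For $t\le d$, every element of $g_1+H\mathcal K_{t-1}$ therefore has $t$-th coordinate $\rho^t$, so $\varrho_t\ge\rho^t$.

Consequently $\|u_d\|_2^2\ge c_\lambda(\rho^2/\beta)^d$. By strong convexity, the loss at $w_d$ or at $w_{d+1}$ exceeds $\ell^\star$ by at least $c_\lambda\eta^2(\rho^2/\beta)^d$. If $\rho^2>\beta$, this contradicts (5) as $d\to\infty$. ∎
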